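# THE SHAPE OF QUASI EFFICIENT SOLUTION SETS IN CONVEX MULTIOBJECTIVE OPTIMIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Quasi efficiency is defined through a set-valued mapping that says which improvements are large enough to count. This work asks which mappings give connected or ball-shaped solution sets in every convex problem with a compact solid feasible set. The mappings are assumed to take values inside the ordering cone, to have a locally Lipschitz cogauge, and to demand more than a linear gain from short steps. To each of them we attach a family of matrix games. If all the games have nonpositive value, the weak quasi efficient sets are connected. If all have negative value, these sets are bi-Lipschitz images of a ball, in which the Henig proper quasi efficient solutions are dense. Under a regularity assumption both conditions are also necessary, the second one in dimension at least two. As a consequence, Hölder errors of exponent less than one give balls when all objectives use the same norm, and can give disconnected sets otherwise. In dimension at least three, the norms for which every continuous radial error function gives connected sets are exactly the Euclidean ones.

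**Keywords.** Connectedness; Lipschitz ball; Matrix game; Multiobjective optimization; Quasi efficient solution.

## 1. INTRODUCTION

Quasi efficient solutions go back to Loridan [13], who relaxed Pareto optimality by disregarding improvements that are small compared with the distance needed to obtain them. More general error functions and error sets were allowed in [5, 7, 11]. Gutiérrez [6] gathered them into a single set-valued mapping $C$: a feasible point $u$ defeats $x$ when $f(x)-f(u)\in C(u,x)$. He proved closedness, limit and scalarization results, and proposed the weak and the Henig proper quasi efficient solutions as outer and inner approximations of the quasi efficient set.

Once $C$ is a free parameter, it is natural to ask how it affects the shape of these sets. Much is known for exact solutions. The weak efficient set of a convex problem with a compact feasible set is connected (see [14, 16], and [10] for unbounded polynomial problems). For smooth strongly convex problems satisfying a rank condition, the Pareto set is a curved simplex [8]. For approximate solutions, the published results known to us concern a constant error and establish connectedness [9, 15]. We have found no work that asks *which mappings $C$ make the solution set of every convex problem connected, and which make it a ball*. Weighted sums, the usual tool, cannot settle this, since they miss solutions of convex problems even for a square-root error (Remark 5.1).

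This paper answers both questions for a broad class of mappings. Section 2 fixes the setting. Section 3 introduces admissible mappings, whose errors lie inside the ordering cone and vanish more slowly than the distance, and attaches matrix games to them. Section 4 shows that nonpositive game values give connected sets and negative values give bi-Lipschitz balls. In the latter case the inner and outer approximations of [6] differ only on the boundary sphere. For regular mappings the conditions are necessary (the second when $n\ge2$), and any failure already occurs for an affine objective on a simplex. Section 5 evaluates the games for errors defined by norms, which yields the results on Hölder errors and the characterization of Euclidean norms.

## 2. PRELIMINARIES

We write $\operatorname{int}M$, $\operatorname{bd}M$ and $\operatorname{co}M$ for the interior, boundary and convex hull of a set $M$, and $\|\cdot\|$ for the Euclidean norm. The unit simplex is $\Sigma_k:=\{t\in\mathbb R^k_+:\sum_it_i=1\}$. A *Lipschitz ball* is the image of the closed unit ball under a bi-Lipschitz homeomorphism of $\mathbb R^n$. A radial map shows that every compact convex set with nonempty interior is a Lipschitz ball.

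The space $\mathbb R^p$ is ordered by a pointed closed convex cone $D$ with nonempty interior, and $y\le_Dy'$ means $y'-y\in D$. The positive polar cone is $D^+$. We fix $q\in\operatorname{int}D$ and a vector $\lambda_0$ that is positive on $D\setminus\{0\}$, with $\langle\lambda_0,q\rangle=1$. A set $G$ is free-disposal if $G+D=G$, and $D$-convex if $G+D$ is convex.

The problem
$$\operatorname{Min}\{f(x):x\in S\}\tag{P$_D$}$$
is called *convex* if $S\subset\mathbb R^n$ is compact and convex with nonempty interior, and $f:\mathbb R^n\to\mathbb R^p$ is such that $\langle\lambda,f\rangle$ is convex for all $\lambda\in D^+$. Since $D^+$ spans $\mathbb R^p$, such an $f$ is locally Lipschitz and directionally differentiable, with $f'(x;d)\le_Df(x+d)-f(x)$. The problem is *elementary* if $S$ is an $n$-simplex and $f$ is affine.

**Definition 2.1.** [6] Let $C:\mathbb R^n\times\mathbb R^n\rightrightarrows\mathbb R^p$ have nonempty free-disposal values. The sets of quasi efficient, weak quasi efficient and Henig proper quasi efficient solutions are
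$$\begin{aligned}
\mathrm{QE}(f,S,C)&:=\{x\in S: f(x)-f(u)\notin C(u,x),\ \forall u\in S\setminus\{x\}\},\\
\mathrm{WQE}(f,S,C)&:=\mathrm{QE}(f,S,\operatorname{int}C),\\
\mathrm{HQE}(f,S,C,D)&:=\textstyle\bigcup_K\mathrm{WQE}(f,S,C+K),
\end{aligned}$$
where $K$ runs over the convex cones $K\ne\mathbb R^p$ with $D\setminus\{0\}\subset\operatorname{int}K$.

The first and third sets are contained in the second (see [6, Theorem 3.1(i) and Remark 4.5(iii)]). The values $C(x,x)$ play no role.

For a locally Lipschitz function $\Phi$, let $\Phi^\circ(x;d)$ and $\partial\Phi(x)$ be Clarke's directional derivative and generalized gradient. Besides the sum and product rules, we use the following facts from [3, Chapter 2].

- $\Phi^\circ$ is upper semicontinuous and sublinear in $d$. For convex $\Phi$ it is the usual directional derivative.
- $\partial\Phi$ is locally bounded and has closed graph. The set $\partial\Phi(x)$ is the convex hull of the limits of gradients at points tending to $x$.
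- Lebourg's theorem: $\Phi(b)-\Phi(a)=\langle\zeta,b-a\rangle$ for some $c\in[a,b]$ and $\zeta\in\partial\Phi(c)$.

A vector $\zeta$ with $\Phi(x+d)\ge\Phi(x)+\langle\zeta,d\rangle-o(\|d\|)$ is a Fréchet subgradient, and it belongs to $\partial\Phi(x)$. We call $\Phi$ *regular* if, at every point, all elements of $\partial\Phi$ are Fréchet subgradients. Convex functions and $C^1$ functions are regular.

## 3. CONTACT SIMPLICES AND THEIR VALUES

For $u\neq x$, consider the cogauge of $C(u,x)$,
$$\Gamma(u,x,y):=\sup\{t>0:y\in tC(u,x)\},\qquad\sup\emptyset:=0 .$$
Functions of this kind are standard in the study of coradiant sets (see [4, 17]).

**Definition 3.1.** A mapping $C$ with nonempty free-disposal values is *admissible* if:

(A1) For every compact set $B\subset\mathbb R^n$ and every $M>0$ there is $\delta>0$ such that $C(u,x)\subset\min\{M\|u-x\|,\delta\}q+D$ for all distinct $u,x\in B$.

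(A2) $\Gamma$ is locally Lipschitz on $\Omega:=\{(u,x,y):u\ne x,\ y\in\operatorname{int}D\}$.

In Sections 3 and 4, $C$ is assumed to be admissible.

**Remark 3.1.** (i) By (A1), $\Gamma(u,x,\cdot)$ is finite and positive on $\operatorname{int}D$ and vanishes elsewhere. It is positively homogeneous and nondecreasing for $\le_D$. Moreover,
$$\operatorname{int}C(u,x)=\{y:\Gamma(u,x,y)>1\},\qquad C(u,x)\subset\{y:\Gamma(u,x,y)\ge1\}.\tag{3.1}$$

(ii) Near a point of $\operatorname{int}D$ we have $y'\le_D(1+c\|y'-y\|)y$ for some constant $c$. Hence $\log\Gamma$ is locally Lipschitz in $y$, uniformly in $(u,x)$. Thus (A2) restricts only the dependence on $(u,x)$.

Let $\partial_{x,y}\Gamma$ denote the set of pairs $(\xi,\lambda)$ obtained by deleting the $u$-block from the elements of $\partial\Gamma$. Each such pair satisfies
$$\lambda\in D^+,\qquad\langle\lambda,y\rangle=\Gamma(u,x,y).\tag{3.2}$$
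If $C$ is convex-valued, then $\Gamma(u,x,\cdot)$ is superadditive on $\operatorname{int}D$, and
$$\langle\lambda,y'\rangle\ge\Gamma(u,x,y'),\quad\forall y'\in\operatorname{int}D.\tag{3.3}$$
Indeed, these relations hold for gradients, and they pass to limits and convex combinations.

**Definition 3.2.** A *contact simplex* of $C$ consists of a point $x\in\mathbb R^n$, linearly independent vectors $v_1,\dots,v_k$ with $k\ge1$, vectors $y_j$ with $\Gamma(x+v_j,x,y_j)=1$, and pairs $(\xi_j,\lambda_j)\in\partial_{x,y}\Gamma(x+v_j,x,y_j)$, such that
$$\Gamma\Big(x+\sum_jt_jv_j,\,x,\,\sum_jt_jy_j\Big)\le1\quad\text{for all }t\in\mathbb R^k_+\text{ with }0<\sum_jt_j\le1.\tag{3.4}$$
Its *matrix* has entries $a_{ji}:=\langle\xi_j,v_i\rangle-\langle\lambda_j,y_i\rangle$. Its *value* is that of the corresponding matrix game:
$$\min_{t\in\Sigma_k}\max_j\sum_ia_{ji}t_i=\max_{s\in\Sigma_k}\min_i\sum_js_ja_{ji}.$$

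These objects depend only on $C$. To interpret them, take the affine objective with $f(x)=0$ and $f(x+v_j)=-y_j$. Condition (3.4) says that $x$ is weakly quasi efficient on the simplex, while every other vertex is on the verge of defeating it. The entry $a_{ji}$ is the rate at which the advantage of vertex $j$ grows when $x$ moves towards vertex $i$.

**Lemma 3.1.** *Let $B\subset\mathbb R^n$ be compact and $L,c>0$. The triples $(u,x,y)$ with $u,x\in B$, $u\ne x$, $\|y\|\le L\|u-x\|$ and $\Gamma(u,x,y)\ge c$ form a compact subset of $\Omega$.*

*Proof.* Take $M>2L\|\lambda_0\|/c$ and the corresponding $\delta$ from (A1). Each of the triples satisfies $2y/c\in C(u,x)$, so
$$\min\{M\|u-x\|,\delta\}\le2\langle\lambda_0,y\rangle/c<M\|u-x\|.$$
Hence $\|u-x\|>\delta/M$ and $y\in(c\delta/2)q+D$. The set is therefore bounded and its closure lies in $\Omega$. It is closed because $\Gamma$ is continuous on $\Omega$. □

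The next lemma explains why only linearly independent vectors are needed in Definition 3.2.

**Lemma 3.2.** *Let $0\notin\operatorname{co}\{v_1,\dots,v_m\}$ and let $\sigma_1,\dots,\sigma_m:\mathbb R^n\to\mathbb R$ be sublinear. Call a nonempty index set $J$ solvable if some $d\in\operatorname{co}\{v_j:j\in J\}$ satisfies $\sigma_j(d)\le0$ for all $j\in J$. If $J$ is solvable whenever $(v_j)_{j\in J}$ is linearly independent, then $\{1,\dots,m\}$ is solvable. The same holds with strict inequalities.*

*Proof.* We use induction on $m$, and may assume that the vectors are dependent. Choose $w$ with $\langle w,v_j\rangle>0$ for all $j$, and put $Q:=\operatorname{co}\{v_j/\langle w,v_j\rangle:1\le j\le m\}$. Then $\dim Q\le m-2$. By induction and homogeneity, any $m-1$ of the convex sets $\{d\in Q:\sigma_j(d)\le0\}$ meet. By Helly's theorem all of them meet, and a positive multiple of a common point is the required $d$. The strict case is identical. □

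Given a convex problem, define
$$N(x):=\max\Big\{\tfrac12,\ \sup_{u\in S\setminus\{x\}}\Gamma(u,x,f(x)-f(u))\Big\},\quad x\in\mathbb R^n.$$
By (3.1), $\mathrm{WQE}(f,S,C)=\{x\in S:N(x)\le1\}$.

**Proposition 3.1.** *Consider a convex problem.*

*(i) $N$ is finite and locally Lipschitz.*

*(ii) Suppose that all contact simplices have nonpositive (resp. negative) value. If $x\in S$ and $N(x)\ge1$, then there is $d\in S-x$ such that $f(x)-f(x+d)\in\operatorname{int}D$ and $N^\circ(x;d)\le0$ (resp. $N^\circ(x;d)<0$).*

*Proof.* (i) Put $F(u,x):=\Gamma(u,x,f(x)-f(u))$ and let $B\supset S$ be a closed ball. By Lemma 3.1, the pairs $(u,x)\in S\times B$ with $u\neq x$ and $F(u,x)\ge1/2$ form a compact set, and $F$ is Lipschitz on a neighborhood of it. If $x\in B$ and $N(x)>1/2$, the supremum is thus attained at some $u$, and
$$N(x')\ge F(u,x')\ge N(x)-\ell\|x'-x\|\quad\text{whenever }\|x'-x\|<r,$$
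with $\ell,r>0$ depending only on $B$. The resulting bound on $N(x')$ is trivial if $N(x)=1/2$. This proves (i).

(ii) Dividing $f$ by $N(x)$ divides $N$ by the same constant near $x$, so we may assume $N(x)=1$. Write $y(u):=f(x)-f(u)$. The sets
$$\begin{gathered}T:=\{u\in S\setminus\{x\}:F(u,x)=1\},\qquad P:=\operatorname{co}(T-x),\\ Z:=\{(u,\xi,\lambda):u\in T,\ (\xi,\lambda)\in\partial_{x,y}\Gamma(u,x,y(u))\}\end{gathered}$$
are nonempty and compact. If $u_i\in T$, $t_i\ge0$ and $\sum_it_i\le1$, convexity gives
$$\sum_it_iy(u_i)\le_Dy\Big(x+\sum_it_i(u_i-x)\Big).\tag{3.5}$$
Hence $y(x+d)\in\operatorname{int}D$ for all $d\in P$, and so $0\notin P$.

For $z=(u,\xi,\lambda)\in Z$, put $\sigma_z(d):=\langle\xi,d\rangle+\langle\lambda,f'(x;d)\rangle$. This function is continuous in $(z,d)$ and, by (3.2), sublinear in $d$. We claim that
$$N^\circ(x;d)\le\max_{z\in Z}\sigma_z(d).\tag{3.6}$$
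Take $x_m\to x$ and $t_m\downarrow0$ realizing $N^\circ(x;d)$, and let $u_m$ attain $N(x_m+t_md)$. By the compactness in part (i), we may assume $u_m\to u\in T$. Since $N(x_m)\ge F(u_m,x_m)$, Lebourg's theorem applied to $\Gamma$ gives
$$\frac{N(x_m+t_md)-N(x_m)}{t_m}\le\langle\xi_m,d\rangle+\Big\langle\lambda_m,\frac{f(x_m+t_md)-f(x_m)}{t_m}\Big\rangle,$$
where, along a subsequence, $(u,\xi_m,\lambda_m)\to(u,\xi,\lambda)\in Z$. The difference quotients of $f$ are bounded and $\langle\lambda,f\rangle$ is convex, so (3.6) follows.

Now take $z_j=(u_j,\xi_j,\lambda_j)\in Z$, $1\le j\le k$, with $v_j:=u_j-x$ linearly independent. By (3.5) and $N(x)=1$, these data form a contact simplex with $y_j:=y(u_j)$. Again by (3.5),
$$\sigma_{z_j}\Big(\sum_it_iv_i\Big)\le\sum_ia_{ji}t_i,\quad\forall t\in\Sigma_k.$$
The hypothesis and Lemma 3.2 then show that $\min_{d\in P}\max_{0\le j\le n}\sigma_{z_j}(d)$ is nonpositive (resp. negative) for all $(z_0,\dots,z_n)\in Z^{n+1}$. By compactness, so is its maximum $\kappa$ over $Z^{n+1}$. By Helly's theorem, the compact convex sets $\{d\in P:\sigma_z(d)\le\kappa\}$, $z\in Z$, have a common point. In view of (3.6), it has the required properties. □

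## 4. CONNECTEDNESS AND THE BALL PROPERTY

The following lemma adapts the pseudo-gradient flow of nonsmooth critical point theory (see [2]). We prove it because both the constraint and the Lipschitz bounds are needed.

**Lemma 4.1.** *Let $S$ be compact and convex with nonempty interior, and let $\Phi:\mathbb R^n\to\mathbb R$ be locally Lipschitz. Suppose that for each $x\in S$ with $\Phi(x)\ge0$ there is $d\in S-x$ with $\Phi^\circ(x;d)<0$. Then some bi-Lipschitz homeomorphism $H$ of $\mathbb R^n$ satisfies*
$$H(S)=\{x\in S:\Phi(x)\le0\},\qquad H(\operatorname{int}S)=\{x\in\operatorname{int}S:\Phi(x)<0\}.$$

*Proof.* Assume $0\in\operatorname{int}S$, let $\mu+1$ be the Minkowski functional of $S$, and put $\Theta:=\max\{\mu,\Phi\}$. The two target sets are $\{\Theta\le0\}$ and $\{\Theta<0\}$. Let
$$K_1:=\{x\in S:\Phi(x)\ge0\},\qquad K:=K_1\cup\operatorname{bd}S=\{\mu\le0\le\Theta\}.$$
For each $x\in K$ we can choose $d\in\operatorname{int}S-x$, with $\Phi^\circ(x;d)<0$ if $x\in K_1$. If $x\in\operatorname{bd}S$, this choice gives $\mu^\circ(x;d)<0$. By upper semicontinuity and sublinearity, a partition of unity yields a smooth compactly supported field $V$ and $\eta>0$ with
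$$\Phi^\circ(x;V(x))\le-\eta\ \text{ near }K_1,\qquad\mu^\circ(x;V(x))\le-\eta\ \text{ near }\operatorname{bd}S.$$

Let $\phi_t$ be the flow of $V$. Along orbits, $\mu$ decreases at rate at least $\eta$ near $\{\mu=0\}$, and so does $\Theta$ near $K\supset\{\Theta=0\}$. Each of the two functions therefore vanishes at most once on an orbit, changing sign from positive to negative. An orbit spends less than $T:=1+\max_K\Theta/\eta$ units of time in $K$. So every orbit that meets $K$ enters it through $\{\mu=0\}$ and leaves it through $\{\Theta=0\}$.

The union $O$ of these orbits is open. For $x\in O$, define $s(x)$ and $\tau(x)\in[0,T]$ by
$$\mu(\phi_{-s(x)}(x))=0,\qquad\Theta(\phi_{\tau(x)-s(x)}(x))=0.$$
Both functions are locally Lipschitz, because the crossings occur at rate at least $\eta$. On each orbit, $\tau$ is constant and $s$ is a time coordinate. In $O$, the sets $S$ and $\{\Theta\le0\}$ are given by $s\ge0$ and $s\ge\tau$, and the strict inequalities give $\operatorname{int}S$ and $\{\Theta<0\}$. Outside $O$ these four sets coincide.

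Put $\chi(t):=\max\{0,1-|t|/(2T)\}$. Define $H(x):=\phi_{\tau(x)\chi(s(x))}(x)$ on $O$ and $H(x):=x$ elsewhere. On each orbit in $O$, $H$ acts by $s\mapsto s+\tau\chi(s)$. This is a bijection of $\mathbb R$ with slopes in $[1/2,3/2]$ that sends $0$ to $\tau$, and its inverse is Lipschitz jointly in $\tau$ and its argument. Hence $H$ is a bijection with the required images, and $H$ and $H^{-1}$ are locally Lipschitz on $O$. Both are the identity outside the compact set $\{\phi_t(x):x\in\operatorname{bd}S,\ |t|\le2T\}\subset O$, so they are Lipschitz on $\mathbb R^n$. □

**Theorem 4.1.** *Let $C$ be admissible, consider a convex problem, and put $W:=\mathrm{WQE}(f,S,C)$.*

*(i) If all contact simplices have nonpositive value, then $W$ is the intersection of a decreasing sequence of Lipschitz balls. In particular, it is nonempty, compact and connected.*

*(ii) If all contact simplices have negative value, then $W$ is a Lipschitz ball and*
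$$\operatorname{int}W\subset\mathrm{QE}(f,S,C)\cap\mathrm{HQE}(f,S,C,D).$$
*In particular, $\mathrm{QE}(f,S,C)$ and $\mathrm{HQE}(f,S,C,D)$ are contractible and dense in $W$.*

*Proof.* (i) Let $g:=\langle\lambda_0,f\rangle-\max_S\langle\lambda_0,f\rangle$ and $\Phi_m:=N-1+g/m$. If $x\in S$ and $\Phi_m(x)\ge0$, then $N(x)\ge1$. The vector $d$ of Proposition 3.1 gives
$$\Phi_m^\circ(x;d)\le N^\circ(x;d)+(g(x+d)-g(x))/m<0.$$
By Lemma 4.1, the sets $\{x\in S:\Phi_m(x)\le0\}$ are Lipschitz balls. They decrease to $W$, since $g\le0$ on $S$.

(ii) Proposition 3.1 and Lemma 4.1, with $\Phi=N-1$, show that $W$ is a Lipschitz ball and that $N<1$ on $\operatorname{int}W$. Fix $x\in\operatorname{int}W$. By (3.1), $x\in\mathrm{QE}(f,S,C)$.

Consider the linear isomorphisms $A_mz:=z+\langle\lambda_0,z\rangle q/m$ and the convex cones $K_m:=A_m^{-1}(D)$. They satisfy $K_m\ne\mathbb R^p$, $D\setminus\{0\}\subset\operatorname{int}K_m$ and $A_m(C(u,x)+K_m)\subset C(u,x)$ for $u\neq x$. If $x\notin\mathrm{HQE}(f,S,C,D)$, there are therefore points $u_m\in S\setminus\{x\}$ with
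$$\Gamma\big(u_m,x,A_m(f(x)-f(u_m))\big)\ge1.$$
Lemma 3.1 allows us to pass to the limit along a subsequence. This gives $N(x)\ge1$, a contradiction. Finally, any set lying between the open and the closed unit ball is contractible and dense in the latter. □

**Remark 4.1.** (i) Part (ii) is a density result of Arrow–Barankin–Blackwell type [1], here in the decision space.

(ii) If $C$ is a constant set $G+D$ with $\emptyset\neq G\subset q+D$, then it is admissible by Remark 3.1(ii). All $\xi_j$ vanish, so all $a_{ji}$ are negative by (3.2). Thus the approximate weak efficient set is a Lipschitz ball, even if $G$ is not $D$-convex. In the present finite-dimensional convex setting, this strengthens the connectedness conclusions of [9, 15].

We turn to necessity. Call a contact simplex *exact* if, for each $j$,
$$\Gamma(x+v_j,x+d,y_j+w)\ge1+\langle\xi_j,d\rangle+\langle\lambda_j,w\rangle-o(\|d\|+\|w\|).\tag{4.1}$$

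**Proposition 4.1.** *(i) If an exact contact simplex has positive value, then $\mathrm{WQE}(f,S,C)$ is disconnected for some elementary problem.*

*(ii) If $n\ge2$ and an exact contact simplex has value zero, then $\mathrm{WQE}(f,S,C)$ fails to be a Lipschitz ball for some elementary problem.*

*Proof.* In case (ii), if row $j$ of the matrix vanishes, keep only the index $j$. This leaves an exact contact simplex of value zero with $k=1$. So in that case we may assume that either $k<n$ or no row vanishes.

Complete the vectors to a basis $v_1,\dots,v_n$. For $L>0$ to be chosen, put $y_i:=-Ly_1$ for $i>k$, and define
$$S:=\operatorname{co}\{x,x+v_1,\dots,x+v_n\},\qquad f\Big(x+\sum_{i=1}^nt_iv_i\Big):=-\sum_{i=1}^nt_iy_i.$$

We first show that $x\in W:=\mathrm{WQE}(f,S,C)$ for large $L$. For $u=x+\sum_it_iv_i\in S\setminus\{x\}$, write
$$\alpha:=\sum_{i\le k}t_i,\qquad\beta:=\sum_{i>k}t_i,\qquad y':=\sum_{i\le k}t_iy_i.$$
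By Lemma 3.1, there is $\alpha_0>0$ such that $\Gamma(u,x,y')\ge1$ implies $\alpha\ge\alpha_0$. On the compact set of parameters with $\alpha\ge\alpha_0$, the function $t\mapsto\Gamma(u,x,y')$ is Lipschitz. By (3.4), it is at most $1$ when $\beta=0$. Hence $\Gamma(u,x,y')\le1+\ell\beta$ for all $u$, with $\ell$ independent of $L$.

Choose $c>0$ with $y_i\le_Dcy_1$ for $i\le k$. Then $f(x)-f(u)=y'-L\beta y_1\le_D(1-L\beta/c)y'$. For $L\ge c\ell$ it follows that
$$\Gamma(u,x,f(x)-f(u))\le\max\{0,1-\ell\beta\}(1+\ell\beta)\le1,$$
so $x\in W$.

Next, define $a_{ji}$ for $i>k$ by the same formula as before. By (3.2), $\langle\lambda_j,y_1\rangle>0$, so these new entries are positive for large $L$. If $x'=x+\sum_it_iv_i\in W$ is close to $x$, then (4.1) gives
$$1\ge\Gamma\Big(x+v_j,x',y_j-\sum_it_iy_i\Big)\ge1+\sum_{i=1}^na_{ji}t_i-o(\|t\|).$$
Thus every vector $\sum_it_iv_i$ in the contingent cone of $W$ at $x$ satisfies
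$$t\in\mathbb R^n_+,\qquad\sum_{i=1}^na_{ji}t_i\le0,\quad j=1,\dots,k.\tag{4.2}$$
Let $s\in\Sigma_k$ be an optimal strategy of the maximizing player. The sum $\sum_js_ja_{ji}$ is at least the value for $i\le k$, and it is positive for $i>k$.

In case (i), (4.2) forces $t=0$, so $x$ is isolated in $W$. A minimizer of $\langle\lambda_0,f\rangle$ on $S$ is another point of $W$. Hence $W$ is disconnected.

In case (ii), (4.2) forces $t_n=0$ if $k<n$. If $k=n$, it forces $\sum_ia_{ji}t_i=0$ for each $j$ with $s_j>0$, and these rows are nonzero. Either way the contingent cone lies in a hyperplane, so $W$ has Lebesgue density zero at $x$. A Lipschitz ball has positive lower density at each of its points. □

Exact contact simplices are supplied by either of the following assumptions.

(R1) $\Gamma$ is regular on $\Omega$.

(R2) $C=hG+D$, where $G$ is $D$-convex and, on $\{u\neq x\}$, the function $h$ is positive and $1/h$ is locally Lipschitz and regular.

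**Lemma 4.2.** *Assume (R2). Consider $x\in\mathbb R^n$ and linearly independent $v_1,\dots,v_k$ such that the numbers $h_j:=h(x+v_j,x)$ satisfy*
$$\sum_jt_jh_j\le h\Big(x+\sum_jt_jv_j,x\Big)\quad\text{for all }t\in\mathbb R^k_+\text{ with }0<\sum_jt_j\le1.\tag{4.3}$$
*Let $\zeta_j$ be the $x$-block of an element of $\partial(1/h)(x+v_j,x)$, and put*
$$b_{ji}:=h_j\langle\zeta_j,v_i\rangle-h_i/h_j.\tag{4.4}$$
*Every such matrix is the matrix of an exact contact simplex. Conversely, the matrix of every contact simplex is bounded above, entry by entry, by a matrix of this form.*

*Proof.* We have $\Gamma(u,x,y)=\gamma(y)/h(u,x)$, where the cogauge $\gamma$ of $G+D$ is concave and positively homogeneous on $\operatorname{int}D$. Choose $\bar y$ with $\gamma(\bar y)=1$ at which $\gamma$ is differentiable, and set
$$y_j:=h_j\bar y,\qquad\xi_j:=h_j\zeta_j,\qquad\lambda_j:=\nabla\gamma(\bar y)/h_j.$$
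Since $1/h$ is regular, $(\xi_j,\lambda_j)$ comes from a Fréchet subgradient of $\Gamma$ at $(x+v_j,x,y_j)$. Condition (3.4) is (4.3). This gives an exact contact simplex with matrix (4.4).

Conversely, any contact simplex has $\gamma(y_j)=h_j$, so (3.4) and superadditivity imply (4.3). The product rule gives $\xi_j=h_j\zeta_j$ for suitable $\zeta_j$, and (3.3) gives $\langle\lambda_j,y_i\rangle\ge h_i/h_j$. Hence $a_{ji}\le b_{ji}$. □

**Theorem 4.2.** *Let $C$ be admissible and satisfy (R1) or (R2).*

*(i) The following are equivalent:*

- *(a) All contact simplices have nonpositive value.*
- *(b) For every convex problem, $\mathrm{WQE}(f,S,C)$ is the intersection of a decreasing sequence of Lipschitz balls.*
- *(c) For every convex problem, $\mathrm{WQE}(f,S,C)$ is connected.*
- *(d) For every elementary problem, $\mathrm{WQE}(f,S,C)$ is connected.*

*(ii) If $n\ge2$, the following are equivalent:*

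- *(a) All contact simplices have negative value.*
- *(b) For every convex problem, $\mathrm{WQE}(f,S,C)$ is a Lipschitz ball.*
- *(c) For every elementary problem, $\mathrm{WQE}(f,S,C)$ is a Lipschitz ball.*

*Proof.* In both parts, (a) implies (b) by Theorem 4.1, and the remaining forward implications are clear. For every contact simplex there is an exact one whose value is at least as large. Under (R1) it is the simplex itself, and under (R2) it is given by Lemma 4.2. Proposition 4.1 then shows that the last assertion of each part implies (a). □

**Remark 4.2.** Formulas (4.3) and (4.4) involve only $h$. Under (R2), both properties are therefore independent of $p$, $D$ and $G$, and they are decided by problems with a single affine objective.

## 5. ERRORS DEFINED BY NORMS

In this section $\rho$ is an arbitrary norm on $\mathbb R^n$.

**Theorem 5.1.** *Let $\Psi:(0,\infty)\rightrightarrows\mathbb R^p$ have nonempty convex free-disposal values. Suppose that $\Psi(1)\subset\varepsilon q+D$ for some $\varepsilon>0$ and that, for some $\alpha\in[0,1)$,*
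$$t^\alpha\Psi(r)\subset\Psi(tr)\subset\Psi(r),\quad\forall r>0,\ \forall t\ge1.\tag{5.1}$$
*Then $C(u,x):=\Psi(\rho(u-x))$ is admissible and all its contact simplices have negative value. Hence the conclusions of Theorem 4.1(ii) hold for every convex problem.*

*Proof.* By (5.1), $\Psi(r)\subset\varepsilon\min\{r^\alpha,1\}q+D$, which gives (A1). The cogauge $g(r,\cdot)$ of $\Psi(r)$ satisfies
$$t^{-\alpha}g(r,y)\le g(tr,y)\le g(r,y),\quad\forall t\ge1.\tag{5.2}$$
Together with Remark 3.1(ii), this gives (A2). It also gives $\langle\xi,v\rangle\le\alpha\Gamma(u,x,y)\rho(v)/\rho(u-x)$ for all $v$, first for gradients and then for all $(\xi,\lambda)\in\partial_{x,y}\Gamma(u,x,y)$.

Given a contact simplex, put $r_j:=\rho(v_j)$ and choose $i$ with $r_i$ smallest. By (3.3) and (5.2), $\langle\lambda_j,y_i\rangle\ge g(r_j,y_i)\ge(r_i/r_j)^\alpha$. Therefore
$$a_{ji}\le\alpha\,r_i/r_j-(r_i/r_j)^\alpha<0,\quad\forall j.$$
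Column $i$ is negative, and so is the value. □

**Remark 5.1.** (i) Let $G\subset q+D$ be nonempty and $D$-convex. The theorem covers $C(u,x)=\varepsilon\rho(u-x)^\alpha G+D$ for $0\le\alpha<1$. It covers $(\delta+\varepsilon\rho(u-x))G+D$ with $\delta>0$, after truncating $\rho(u-x)$ at the diameter of $S$. For $D=\mathbb R^p_+$, each objective may also have its own exponent $\alpha_l\in[0,1)$ and tolerance $\varepsilon_l>0$:
$$C(u,x)=\big(\varepsilon_1\rho(u-x)^{\alpha_1},\dots,\varepsilon_p\rho(u-x)^{\alpha_p}\big)+\mathbb R^p_+.\tag{5.3}$$

(ii) Loridan's exponent $\alpha=1$ violates (A1), and the ball property fails for it. If $C(u,x)=\rho(u-x)q+D$, $f=2\rho\,q$ and $0\in S$, the only weak quasi efficient solution is $0$. The property also fails for errors on the boundary of $D$. For $f(x)=x$, $S=[0,2]^2$ and $C=(0,1)+\mathbb R^2_+$, the solution set is $\{x\in S:x_1=0\text{ or }x_2\le1\}$.

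(iii) Weighted sums do not describe these balls. Take $S=[0,9]$, $f(u)=(-u/2,\max\{-2u,-2\})$ and $C(u,x)=\sqrt{|u-x|}\,(1,1)+\mathbb R^2_+$. Then $0\in\mathrm{WQE}(f,S,C)$. For $\lambda=(s,1-s)$, the scalarized inequality [6, (5.14)] at $x_0=0$ reads $\langle\lambda,f(u)\rangle+\sqrt u\ge0$. It requires $s\ge2/3$ at $u=1$ and $s\le2/5$ at $u=9$.

The objectives in (5.3) share one norm. The next example shows that this cannot be dropped.

**Example 5.1.** Let $n=p=2$, $D=\mathbb R^2_+$, and consider the Euclidean norms
$$\rho_1(a,b):=\sqrt{(a+9b)^2+b^2},\qquad\rho_2(a,b):=\rho_1(b,a).$$
The mapping $C(u,x):=\big(\sqrt{\rho_1(u-x)},\sqrt{\rho_2(u-x)}\big)+\mathbb R^2_+$ is admissible. Take $x=0$, $v_1=(1,0)$, $v_2=(0,1)$, $y_1=(1,10/3)$ and $y_2=(10/3,1)$.

To check (3.4), by symmetry it suffices to take $t=\theta(1-s,s)$ with $0<\theta\le1$ and $0\le s\le1/2$. The first component of $t_1y_1+t_2y_2$ is then
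$$\theta(1+7s/3)\le\sqrt{\theta(1+8s)}\le\sqrt{\rho_1(t)}.$$
Since $10/3>82^{1/4}$, near $(v_j,0,y_j)$ the function $\Gamma$ is the $j$-th component of $y$ divided by $\sqrt{\rho_j(u-x)}$, which is smooth. We obtain an exact contact simplex with $\xi_1=(1/2,9/2)$, $\lambda_1=(1,0)$ and the symmetric data for $j=2$. Its matrix is
$$\begin{pmatrix}-1/2&7/6\\7/6&-1/2\end{pmatrix},$$
with value $1/3$. By the proof of Proposition 4.1, the weak quasi efficient set of $f(a,b)=-(a+10b/3,\ 10a/3+b)$ on $\operatorname{co}\{0,v_1,v_2\}$ is disconnected. If both objectives used $\rho_1$, or both used $\rho_2$, it would be a Lipschitz ball.

Finally, we drop all growth and monotonicity conditions on the error function. We use a theorem of James [12], which goes back to Blaschke and Kakutani: *for $n\ge3$, a norm $\rho$ comes from an inner product if and only if, for every linear hyperplane $E$, there is $d\ne0$ such that $\rho(v+td)\ge\rho(v)$ for all $v\in E$ and $t\in\mathbb R$.*

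**Theorem 5.2.** *Let $n\ge3$, let $G\subset q+D$ be nonempty and $D$-convex, and write $C_\psi(u,x):=\psi(\rho(u-x))G+D$. The following are equivalent:*

*(a) $\rho$ comes from an inner product.*

*(b) $\mathrm{WQE}(f,S,C_\psi)$ is connected for every convex problem and every continuous $\psi:\mathbb R_+\to\mathbb R_+$.*

*(c) $\mathrm{WQE}(f,S,C_\psi)$ is connected for every elementary problem and every $\psi(r)=e^{-\beta r}$ with $\beta>0$.*

*The implication (a)$\Rightarrow$(b) holds in every dimension.*

*Proof.* (a)$\Rightarrow$(b). After a linear change of variables, $\rho=\|\cdot\|$. Suppose first that $\psi$ is positive and $C^1$. Then $C_\psi$ is admissible and satisfies (R2). For data as in Lemma 4.2 and $r_j:=\|v_j\|$, we have
$$h_jb_{ji}=\psi'(r_j)\langle v_j,v_i\rangle/r_j-h_i.$$
By (4.3), $\psi(tr_j)\ge th_j$ for $0<t\le1$, so $\psi'(r_j)\le h_j/r_j$.

Put $w_i:=v_i/h_i$, and let $d=\sum_is_iw_i$, with $s\in\Sigma_k$, be the point of least norm in $\operatorname{co}\{w_1,\dots,w_k\}$. Then $0\le\langle w_j,d\rangle\le\|w_j\|^2$, and so
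$$h_j\sum_ib_{ji}\frac{s_i}{h_i}=\psi'(r_j)\frac{h_j}{r_j}\langle w_j,d\rangle-1\le\frac{h_j^2}{r_j^2}\|w_j\|^2-1=0,\quad\forall j.$$
After normalizing the weights $s_i/h_i$, we see that the value is nonpositive. By Lemma 4.2 and Theorem 4.1(i), the solution set is compact and connected.

For general $\psi$, choose positive $C^1$ functions $\psi_m$ that decrease to $\psi$ on $[0,\operatorname{diam}S]$. With $\gamma$ the cogauge of $G+D$, a point $x\in S$ lies in $\mathrm{WQE}(f,S,C_\psi)$ exactly when $\gamma(f(x)-f(u))\le\psi(\|u-x\|)$ for all $u\in S\setminus\{x\}$. This set is thus the decreasing intersection of the compact connected sets $\mathrm{WQE}(f,S,C_{\psi_m})$, and it is connected.

(b)$\Rightarrow$(c) is clear.

(c)$\Rightarrow$(a). For $\psi(r)=e^{-\beta r}$, the mapping $C_\psi$ is admissible and satisfies (R2), because $1/h=e^{\beta\rho(u-x)}$ is convex. Let $v_1,\dots,v_k$ be linearly independent with $\rho(v_j)=1$, and take $v_j^*\in\partial\rho(v_j)$. Condition (4.3) holds because $\psi$ is decreasing. The choice $\zeta_j=-\beta e^\beta v_j^*$ gives
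$$b_{ji}=-\beta\langle v_j^*,v_i\rangle-1.$$
By Lemma 4.2 and Theorem 4.2(i), this matrix has nonpositive value for every $\beta$. Letting $\beta\to\infty$, we find $d\in\operatorname{co}\{v_1,\dots,v_k\}$ with $\langle v_j^*,d\rangle\ge0$ for all $j$.

Let $E$ be a linear hyperplane and $E^+$ an open half-space bounded by it. Consider the pairs $(v,v^*)$ with $v\in E^+$, $\rho(v)=1$ and $v^*\in\partial\rho(v)$. By Lemma 3.2, any finitely many of the inequalities $\langle v^*,d\rangle\ge0$ have a common solution with $\rho(d)=1$. By compactness, one such $d$ satisfies all of them. Hence $\rho(v+td)\ge\rho(v)$ for all $v\in E^+$ and $t\ge0$. By continuity this also holds for $v\in E$, and replacing $v$ with $-v$ extends it to all real $t$. James's theorem gives (a). □
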